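\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bph}{{\bm\phi}}
\newcommand{\bps}{{\bm\psi}}
\newcommand{\md}{\tilde{\bm\theta}^{t+1}_{\bm x}}
\newcommand{\pfpart}[2]{\par\medskip\noindent\underline{\textbf{Part #1):} #2}\par\nopagebreak\smallskip\noindent\ignorespaces}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{EM for Mixtures of Experts is Projected Mirror Descent:\\ A Proof by Tangency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

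\begin{abstract}
Mixtures of Experts (MoE) are latent variable models that are classically fitted by Expectation Maximization (EM). Fruytier, Mokhtari and Sanghavi proved that, when the target and the latent variable follow an exponential family given the features, EM is projected Mirror Descent with unit step size and a Kullback--Leibler (KL) regularizer. We give a simpler proof of their theorem. If a function equals the log-partition function plus an affine term, then it is determined by any differentiable function that it touches from above, together with the point of contact. Touching zero identifies the regularizer with the KL divergence. Touching the loss gives the Mirror Descent objective and relative smoothness. Touching a constant gives the projection. The argument uses no gradient formula and never solves the Mirror Descent step. It also proves their projection-free theorem for symmetric mixtures of two linear or logistic experts.
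\end{abstract}

\section{Introduction}

A Mixture of Experts (MoE) \cite{JJNH91,JJ94} predicts a target from a feature vector by letting a gate choose among several models. The choice of the gate is not observed, which makes Expectation Maximization (EM) \cite{DLR77} a natural training method. Fruytier, Mokhtari and Sanghavi \cite{FMS24} described this method in the language of first-order optimization. According to their main theorem, an EM iteration takes one Mirror Descent (MD) step for each feature vector and then projects the results back onto the model.

That theorem makes three assertions: the regularizer is a Kullback--Leibler (KL) divergence, the loss is relatively smooth, and the EM update is a projection. The existing proof reaches them through three formulas that express gradients as expected sufficient statistics, and each formula is followed by its own rearrangement into a Bregman divergence. In this paper we show that the three assertions are instances of one statement, which has a two-sentence proof.

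\medskip
\noindent{\bf Main Contributions:} The two theorems below are due to \cite{FMS24}. Our contribution is their proof.
\begin{itemize}
\item[1)] We prove Theorem~\ref{thm:main}, the main theorem of \cite{FMS24}, by applying Lemma~\ref{lem:touch} three times. The only outside facts used are that a KL divergence is nonnegative and that a gradient vanishes at an interior minimum.
\item[2)] The first two applications also prove Theorem~\ref{thm:sym}, on symmetric mixtures of two experts, which has a separate derivation in \cite[Appendix B]{FMS24}.
\end{itemize}

\subsection{Related Work}

The closest earlier argument is that of Kunstner, Kumar and Schmidt \cite[Proposition 1]{KKS21}, who showed that EM is MD when the complete data follow an exponential family. They write the surrogate in terms of expected sufficient statistics, complete a Bregman divergence, and use the agreement of the gradients of the surrogate and the loss. They take the identity between Bregman and KL divergences as background. The proof in \cite[Appendix A.1]{FMS24} repeats this calculation conditionally on the features and adds the projection. L\'eger and Aubin-Frankowski \cite[Section 4.8.2]{LA23} rederive the result of \cite{KKS21} within a theory of gradient descent with general costs. They point out that the function minimized in the M-step is the log-partition function plus a linear term, which is also our starting point.

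Another classical route writes the loss as a difference of two log-partition functions \cite{Sun74,DLR77}. Relative smoothness then follows from convexity of log-sum-exp, as in the recent treatment of Poisson models by Clerc, Martin, Papadakis and Steidl \cite{CMPS26}. On this route, the identification with EM and with the KL divergence is obtained by differentiating both functions and matching moments.

The ingredients of our proof are all known. The decomposition \eqref{eq:chain} goes back to \cite{DLR77}. That a majorant shares its gradient with the objective at a point of contact is basic to majorization--minimization \cite{LWLZ21}, and \cite{KKS21,FMS24} use it for the EM surrogate. The equivalence of the one-step and two-step forms of projected MD is standard \cite[Section 4.2]{Bub15}, and the view of the M-step as a KL projection is due to Csisz\'ar and Tusn\'ady \cite{CT84} and Amari \cite{Ama95}. What we have not seen before is the use of tangency to obtain all three assertions, in place of the calculations with moments.

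\section{Mixture of Experts}
\label{sec:moe}

We work in the setting that \cite{FMS24} calls \emph{General MoE}.

\medskip
\noindent\textbf{Data Generation Model:} Let $\bx\in\R^d$ be the feature vector, $y$ the target, and $z\in[k]$ the unobserved expert. Fix an exponential family of densities on pairs $(y,z)$,
\begin{equation}\label{eq:family}
p(y,z|\bps)=h(y,z)\exp\{\langle s(y,z),\bps\rangle-A(\bps)\},\qquad \bps\in\tilde\Omega\subseteq\R^m,
\end{equation}
with marginals $p(y|\bps)$ and posteriors $P(z|y,\bps)$. A parameter $\bt$ in an arbitrary set $\Omega$ assigns to each $\bx$, measurably, a natural parameter $\bt_\bx:=\eta(\bx,\bt)\in\tilde\Omega$. The model is $p(\bx,y,z;\bt)=p(\bx)\,p(y,z|\bt_\bx)$, and the data are drawn from it with parameter $\bt^*$.

\medskip
\noindent\textbf{Maximum Likelihood Loss:} The overall loss and the loss at a given feature vector are
\[
\cL(\bt):=-\E_{X,Y}[\log p(y|\bt_\bx)],\qquad L_\bx(\bps):=-\E_{Y|\bx}[\log p(y|\bps)].
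\]
Conditioning on $\bx$ gives $\cL(\bt)=\E_X[L_\bx(\bt_\bx)]$. The function $L_\bx$ is written $L$ in \cite{FMS24}.

\section{EM for Mixtures of Experts}
\label{sec:em}

From the current iterate $\bt^t$, EM moves to a minimizer over $\bt\in\Omega$ of the surrogate
\[
Q(\bt|\bt^t):=-\E_{X,Y}\,\E_{Z|y,\bt^t_\bx}[\log p(\bx,y,z;\bt)].
\]
Subtracting the value at $\bt^t$ cancels $p(\bx)$ and leaves an average of a log-likelihood ratio:
\begin{equation}\label{eq:Q}
Q(\bt|\bt^t)-Q(\bt^t|\bt^t)=\E_X\,\E_{Y|\bx}\,\E_{Z|y,\bt^t_\bx}\left[\log\frac{p(y,z|\bt^t_\bx)}{p(y,z|\bt_\bx)}\right].
\end{equation}

We keep the conventions implicit in \cite{FMS24}. The expectations defining $\cL$ and $Q$ are finite. The set $\tilde\Omega$ is open; the proof in \cite{FMS24} likewise treats the MD step as an interior minimum. The functions $A$ and $L_\bx$, whose gradients appear in the theorem, are differentiable, and the expected sufficient statistics exist. Appendix~\ref{app:exist} shows that this last sentence holds automatically for almost every $\bx$.

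\section{Main Result}
\label{sec:main}

The Bregman divergence of $A$ is $D_A(\bps,\bph):=A(\bps)-A(\bph)-\langle\nabla A(\bph),\bps-\bph\rangle$. An MD step on a function $f$ from $\bph$, with unit step size and mirror map $A$, minimizes
\begin{equation}\label{eq:model}
\bps\longmapsto f(\bph)+\langle\nabla f(\bph),\bps-\bph\rangle+D_A(\bps,\bph).
\end{equation}
The function $f$ is \emph{$1$-smooth relative to $A$} if \eqref{eq:model} is an upper bound on $f$ for every $\bph$ \cite{LFN18}.

\begin{theorem}[{\cite[Theorem 4.1]{FMS24}}]\label{thm:main}
For General MoE, $\cL(\bt)=\E_X[L_\bx(\bt_\bx)]$, and the log-partition function $A$ has the following properties.
\begin{itemize}
\item[a)] For all $\bps,\bph\in\tilde\Omega$, we have $D_A(\bps,\bph)=\KL[p(y,z|\bph)\,\Vert\,p(y,z|\bps)]$.
\item[b)] Each $L_\bx$ is $1$-smooth relative to $A$.
\item[c)] For each $\bx$, let $\md$ be given by the MD step
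\begin{equation}\label{eq:md}
\md\in\argmin_{\bps\in\tilde\Omega}\ \langle\nabla L_\bx(\bt^t_\bx),\bps-\bt^t_\bx\rangle+D_A(\bps,\bt^t_\bx).
\end{equation}
Then the EM update is the expectation moment projection of these points:
\begin{equation}\label{eq:proj}
\argmin_{\bt\in\Omega}Q(\bt|\bt^t)=\argmin_{\bt\in\Omega}\ \E_X\Big[\KL\big[p(y,z|\md)\,\big\Vert\,p(y,z|\eta(\bx,\bt))\big]\Big].
\end{equation}
\end{itemize}
\end{theorem}

Call $F$ a \emph{tilt} of $A$ if $F-A$ is affine. Say that $F$ \emph{touches} $f$ at $\bph$ if $F\ge f$ everywhere and $F(\bph)=f(\bph)$.

\begin{lemma}\label{lem:touch}
Let $A$ and $f$ be differentiable on an open set. If a tilt $F$ of $A$ touches $f$ at $\bph$, then
\[
F(\bps)=f(\bph)+\langle\nabla f(\bph),\bps-\bph\rangle+D_A(\bps,\bph)\qquad\text{for all }\bps.
\]
\end{lemma}

\begin{proof}
Both sides are tilts of $A$, so their difference is affine. Its value and its gradient vanish at $\bph$, because $F-f$ attains its minimum $0$ there.
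\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formula for $\cL$ was noted in Section~\ref{sec:moe}. For fixed $\bph$, the log-likelihood ratio
\begin{equation}\label{eq:ratio}
\bps\longmapsto\log\frac{p(y,z|\bph)}{p(y,z|\bps)}=A(\bps)-A(\bph)-\langle s(y,z),\bps-\bph\rangle
\end{equation}
is a tilt of $A$ that vanishes at $\bph$. Hence so is any average of it over $(y,z)$.

\pfpart{a}{Touching zero.}
Averaging \eqref{eq:ratio} under $p(y,z|\bph)$ gives $\KL[p(y,z|\bph)\Vert p(y,z|\bps)]$. This tilt touches the zero function at $\bph$, so by Lemma~\ref{lem:touch} it equals $D_A(\bps,\bph)$.

\pfpart{b}{Touching the loss.}
Let $F_\bx$ be the average of \eqref{eq:ratio} under $\E_{Y|\bx}\E_{Z|y,\bph}$. Factoring each density into its marginal and its posterior gives
\begin{equation}\label{eq:chain}
F_\bx(\bps)=L_\bx(\bps)-L_\bx(\bph)+\E_{Y|\bx}\,\KL[P(z|y,\bph)\,\Vert\,P(z|y,\bps)].
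\end{equation}
Thus $F_\bx$ touches $L_\bx-L_\bx(\bph)$ at $\bph$, and Lemma~\ref{lem:touch} gives relative smoothness:
\begin{equation}\label{eq:smooth}
L_\bx(\bps)-L_\bx(\bph)\le F_\bx(\bps)=\langle\nabla L_\bx(\bph),\bps-\bph\rangle+D_A(\bps,\bph).
\end{equation}

\pfpart{c}{Touching a constant.}
Take $\bph=\bt^t_\bx$. By \eqref{eq:smooth}, $F_\bx$ is the objective in \eqref{eq:md}, so it touches the constant $c_\bx:=\min F_\bx$ at $\md$. By Lemma~\ref{lem:touch},
\begin{equation}\label{eq:const}
F_\bx(\bps)=c_\bx+D_A(\bps,\md).
\end{equation}
Put $\bps=\eta(\bx,\bt)$ and average over $\bx$. By \eqref{eq:Q} and Part a), the two objectives in \eqref{eq:proj} differ by $Q(\bt^t|\bt^t)+\E_X[c_\bx]$, which does not depend on $\bt$.\footnote{This constant is finite. By \eqref{eq:smooth}, $0\ge c_\bx\ge L_\bx(\bt^*_\bx)-L_\bx(\bt^t_\bx)$, since $L_\bx(\bps)-L_\bx(\bt^*_\bx)$ is a KL divergence. Also, $c_\bx$ is measurable in $\bx$, being the infimum of $F_\bx$ over a countable dense set.}
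\end{proof}

\subsection{Discussion of Main Result}

First, we compare the two proofs. Both use the form of the density and the decomposition \eqref{eq:chain}. Table~\ref{tab:compare} lists what each does beyond that, with $\bar s_\bx:=\E_{Y|\bx}\E_{Z|y,\bt^t_\bx}[s(y,z)]$. The three formulas in the middle column, and the algebra that follows each of them, are replaced by one lemma. Relative smoothness of $L_\bx$, which \cite{FMS24} imports from \cite{KKS21}, is proved along the way. The three formulas now become consequences: they follow by comparing linear terms in Part a), in \eqref{eq:smooth} and in \eqref{eq:const}.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Assertion & Proof in \cite{FMS24}, following \cite{KKS21} & Lemma~\ref{lem:touch} with\\
\midrule
$D_A$ is the KL divergence & Use $\nabla A(\bph)=\E_{Y,Z|\bph}[s]$, & $f=0$\\
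 & then collect terms into $D_A$ & \\[3pt]
$Q$ is the averaged MD objective & Derive $\nabla L_\bx(\bt^t_\bx)=\nabla A(\bt^t_\bx)-\bar s_\bx$, & $f=L_\bx-L_\bx(\bph)$\\
 & and complete $D_A$ at $\bt^t_\bx$ & \\[3pt]
EM is a projection & Solve \eqref{eq:md} to get $\nabla A(\md)=\bar s_\bx$, & $f=c_\bx$\\
 & substitute, and complete $D_A$ at $\md$ & \\
\bottomrule
\end{tabular}
\end{table}

Second, the proof does not use minimality or steepness of the family, convexity of $\Omega$, smoothness of $\eta$, or the distribution of the features. If \eqref{eq:md} has several solutions, any of them can be taken.

Finally, Part a) shows that $D_A\ge0$, so $A$ lies above its tangent planes, as a mirror map should. Even this property of $A$ is an output of the proof.

\section{Special Case of SymMoLinE and SymMoLogE}
\label{sec:sym}

In the symmetric mixtures of two linear experts (SymMoLinE) or two logistic experts (SymMoLogE), we have $\bx\sim\mathcal N(\bm 0,\bm I_d)$, $z\in\{-1,1\}$, $\bt=(\bm w,\bm\beta)\in\R^{2d}$, and
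\begin{equation}\label{eq:sym}
\log p(y,z|\bx;\bt)=\tfrac{z+1}{2}\,\bx^\top\bm w+u(y,z)\,\bx^\top\bm\beta-\log\big(1+e^{\bx^\top\bm w}\big)-b(\bx^\top\bm\beta)+\log h(y).
\end{equation}
For SymMoLinE, $y\in\R$, $u=yz$, $b(r)=r^2/2$, and $h$ is the standard normal density. For SymMoLogE, $y\in\{-1,1\}$, $u=(yz+1)/2$, $b(r)=\log(1+e^r)$, and $h=1$. In these models the lemma applies directly in the variable $\bt$, so no projection is needed.

\begin{theorem}[{\cite[Theorem 5.1]{FMS24}}]\label{thm:sym}
For either model, let $\bar A(\bt):=\E_X[b(\bx^\top\bm\beta)+\log(1+e^{\bx^\top\bm w})]$. Then
\[
\argmin_{\bt\in\Omega}Q(\bt|\bt^t)=\argmin_{\bt\in\Omega}\ \langle\nabla\cL(\bt^t),\bt-\bt^t\rangle+D_{\bar A}(\bt,\bt^t),
\]
and $D_{\bar A}(\bt,\bph)=\KL[p(\bx,y,z;\bph)\,\Vert\,p(\bx,y,z;\bt)]$ for all $\bt,\bph$. Moreover, $\bar A$ is strictly convex and $\cL$ is $1$-smooth relative to $\bar A$.
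\end{theorem}

\begin{proof}
On bounded sets of parameters, the terms of \eqref{eq:sym}, the function $\log p(y|\bx;\bt)$, and their gradients are $O(1+\Vert\bx\Vert_2^2+y^2)$. Hence the averages below are finite, and $\bar A$ and $\cL$ are differentiable on $\R^{2d}$.

Repeat Parts a) and b) with $(\bx,y)$ in the role of $y$. Under both averages $\bx$ is standard Gaussian, so by \eqref{eq:sym} both averages of $\log[p(\bx,y,z;\bph)/p(\bx,y,z;\bt)]$ are tilts of $\bar A$ as functions of $\bt$. The first is the KL divergence and touches $0$ at $\bph$. The second is $Q(\cdot|\bph)-Q(\bph|\bph)$ and touches $\cL-\cL(\bph)$ at $\bph$. Lemma~\ref{lem:touch} gives every claim except strict convexity. That holds because $b$ and $r\mapsto\log(1+e^r)$ are strictly convex, and $\bx^\top\bm v\ne0$ almost surely when $\bm v\ne\bm0$.
\end{proof}

\section{Conclusion}

The KL divergence, the EM surrogate at a feature vector, and the MD objective are all tilts of the log-partition function, and a tilt is determined by what it touches and where. This is enough to prove that EM for General MoE is projected Mirror Descent, and that the projection is unnecessary for symmetric mixtures of two experts. We have not revisited the convergence rates that \cite{FMS24} derives from these equivalences.

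\appendix

\section{Existence of the Gradients and of the MD Step}
\label{app:exist}

Theorem~\ref{thm:main} speaks of gradients, averages and a minimizer, whose existence the proof in \cite{FMS24} takes for granted. The proof in Section~\ref{sec:main} is complete on the same terms. This appendix is a supplement that confirms, by standard arguments for exponential families (compare \cite{Bar78}), that these objects do exist. Fix $\bx$ such that $\log p(y|\bt^*_\bx)$ is integrable under $\E_{Y|\bx}$. Almost every $\bx$ qualifies, because $\cL(\bt^*)$ is finite.

\begin{lemma}
The functions $A$ and $L_\bx$ are finite and differentiable on $\tilde\Omega$. For every $\bph\in\tilde\Omega$, the averages $\E_{Y,Z|\bph}[s]$ and $\E_{Y|\bx}\E_{Z|y,\bph}[s]$ exist.
\end{lemma}

\begin{proof}
Let $g_\omega$ be differentiable convex functions on $\R^m$ that are integrable in $\omega$ at each point of $\tilde\Omega$. Along a coordinate direction at $\bph$, the difference quotients with steps $0<|\tau|\le\epsilon$ lie between those with steps $-\epsilon$ and $\epsilon$, which are integrable for small $\epsilon$. So $\nabla g_\omega(\bph)$ is integrable, and by dominated convergence $\int g_\omega\,d\omega$ has finite two-sided partial derivatives at $\bph$. A convex function with this property is differentiable at $\bph$ \cite[Theorem 25.2]{Roc70}.

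Apply this first to $g_{y,z}(\bps)=h(y,z)e^{\langle s(y,z),\bps\rangle}$, whose integral is $e^{A(\bps)}$. It follows that $A$ is differentiable and that the first average exists. By \eqref{eq:ratio}, the KL divergence between any two members of the family is then finite. The divergence between their $y$-marginals is no larger, so $\log p(y|\bps)$ is integrable under $\E_{Y|\bx}$ for every $\bps\in\tilde\Omega$. Now apply the same fact to
\[
g_y(\bps)=\log\sum_z h(y,z)e^{\langle s(y,z),\bps\rangle}=A(\bps)+\log p(y|\bps),
\]
whose mean is $A-L_\bx$ and whose gradient at $\bph$ is $\E_{Z|y,\bph}[s]$.
\end{proof}

The MD step exists under Assumption $A_1$ of \cite{FMS24}, which asks that the family be minimal and steep. Here $A$ is extended to $\R^m$ by its defining integral and, as in \cite{KKS21}, $\tilde\Omega$ is the interior of $\{A<\infty\}$. \emph{Minimal} means that $\langle s,\bm v\rangle$ is not almost surely constant for any $\bm v\neq\bm 0$. \emph{Steep} means that $\Vert\nabla A\Vert_2\to\infty$ at every boundary point of $\tilde\Omega$.

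\begin{lemma}
If the family \eqref{eq:family} is minimal and steep, then \eqref{eq:md} has a solution.
\end{lemma}

\begin{proof}
Let $\bph=\bt^t_\bx$. The law that defines $\bar s_\bx$ has the same null sets as $p(y,z|\bph)$. For $\bm v\ne\bm0$, the variable $\langle s-\bar s_\bx,\bm v\rangle$ averages to zero under that law and is not almost surely zero, so it is positive with positive probability. The continuous function $\bm v\mapsto\E_{Y,Z|\bph}[\max\{\langle s-\bar s_\bx,\bm v\rangle,0\}]$ therefore has a minimum $\delta>0$ on the unit sphere.

By \eqref{eq:smooth}, the objective in \eqref{eq:md} is the tilt $F_\bx$, which we extend to $\R^m$ along with $A$. Then
\[
\exp F_\bx(\bph+\bm v)=\E_{Y,Z|\bph}\big[e^{\langle s-\bar s_\bx,\bm v\rangle}\big]\ge\delta\Vert\bm v\Vert_2 .
\]
By Fatou's lemma $F_\bx$ is lower semicontinuous, so it attains its minimum over $\R^m$. At a minimizer, $\bar s_\bx$ is a subgradient of $A$. A closed proper convex function that is steep and differentiable on the nonempty interior of its domain has no subgradient outside that interior \cite[Theorem 26.1]{Roc70}. Hence the minimizer lies in $\tilde\Omega$.
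\end{proof}

\end{document}
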